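# A Secant Proof of the Capacity Theorem for Layer Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Ni, Guo, Jia and Huang (2024) proved that networks made only of affine maps and layer normalization (LN) can fit arbitrary labels on $m$ samples, using width 3 and $O(m)$ LN layers. This paper gives a short, self-contained proof. One LN layer can project a circle from any chosen center. A generic center on the secant through two samples, outside the circle, merges these two samples and no others. Repeating this step proves the theorem for any number of classes. The argument also lowers the multi-class depth bound from $2m$ to $m-2$, and raises the lower bound on the VC dimension at depth $L\ge1$ from $L+2$ to $2L+1$.

## 1. Introduction

Layer normalization (Ba et al., 2016) is a standard component of deep networks, where it is mostly regarded as an aid to training. Ni et al. (2024) showed that it can also replace the activation function. They studied LN-Nets, in which affine maps alternate with LN. Their main theorem states that width 3 and depth $O(m)$ suffice to classify $m$ samples, however these are labeled. Their proof uses at most $m-2$ LN layers for two classes and at most $2m$ in general. It also yields VC dimension at least $L+2$ at depth $L$.

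That proof keeps the samples on a line and repeatedly folds the line so that two samples of one class meet. The difficulty is that a fold also identifies every other pair with the same midpoint. For two classes, an ordering rule and a case analysis make these collisions harmless. For more classes, a second algorithm removes them before every fold.

We show that the collisions need not arise. We leave the samples on the circle where LN puts them, and let the next LN layer do the merging. Such a layer can merge two points only if their line passes through its center of projection. On a circle, different pairs span different lines, so the center can lie on the line of one chosen pair and on no other.

We use no external result beyond elementary linear algebra and plane geometry. Theorem 1 proves the capacity theorem, and Corollaries 1 and 2 recover or improve its explicit bounds.

## 2. Preliminary and Notation

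We write $\|\cdot\|$ for the Euclidean norm, $\mathbf 1$ for the all-ones vector, and $\mathbb S$ for the unit circle in $\mathbb R^2$. Maps are composed from right to left.

**Layer Normalization.** Let $P=I-\frac1n\mathbf 1\mathbf 1^\top$. For $h\in\mathbb R^n$ with $Ph\neq0$, subtracting the mean and dividing by the standard deviation gives
$$
LN(h)=\sqrt n\,\frac{Ph}{\|Ph\|}.
$$

**LN-Net.** An LN-Net of width 3 and depth $L$ is a map
$$
\varphi_L\circ LN\circ\varphi_{L-1}\circ\cdots\circ LN\circ\varphi_0,
$$
where each $\varphi_l$ is affine and each LN acts on $\mathbb R^3$. Adjacent affine maps combine into one. Hence depths add under composition, and composing with an affine map leaves the depth unchanged.

**Classification.** The samples $x_1,\dots,x_m\in\mathbb R^d$ are distinct, and have labels $y_1,\dots,y_m$. (Repeated samples with the same label can be discarded.) A scalar network $f$ *classifies* them if
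$$
f(x_i)=f(x_j)\iff y_i=y_j. \tag{1}
$$
Each class then has its own output value, and thresholds recover the label. This is the property achieved by the construction of Ni et al. (2024). We also obtain the usual largest-logit form of classification.

**Separating Direction.** Every finite set in $\mathbb R^d$ has a *separating direction*, meaning a vector $u$ such that $x\mapsto u^\top x$ is injective on the set. Indeed, take $u=(1,t,\dots,t^{d-1})$. For each pair $x\ne x'$, the expression $u^\top(x-x')$ is a nonzero polynomial in $t$, so only finitely many $t$ fail.

## 3. Merging Two Points with LN

In this section, we describe an LN layer as a projection of the plane and then choose its center.

### 3.1. LN as a Central Projection

For $c\in\mathbb R^2$, define
$$
\pi_c:\mathbb R^2\setminus\{c\}\to\mathbb S,\qquad \pi_c(z)=\frac{z-c}{\|z-c\|}.
$$
Two points have the same image exactly when they lie on the same ray from $c$. The next lemma is Lemma 1 of Ni et al. (2024) with a translation added. We include its proof.

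**Lemma 1.** *The map $\pi_c$ is an LN-Net of width 3 and depth 1.*

*Proof.* Let the columns of $Q\in\mathbb R^{3\times2}$ be orthonormal and orthogonal to $\mathbf 1$. Then $PQ=Q$ and $Q^\top Q=I$, so
$$
\tfrac1{\sqrt3}\,Q^\top LN\big(Q(z-c)\big)=\frac{Q^\top Q(z-c)}{\|Q(z-c)\|}=\pi_c(z).\qquad\square
$$

### 3.2. Projection from a Secant

**Lemma 2.** *Let $p\neq q$ belong to a finite set $Z\subset\mathbb S$. There is a point $c\notin\mathbb S$ such that, for distinct $z,w\in Z$,*
$$
\pi_c(z)=\pi_c(w)\iff\{z,w\}=\{p,q\}.
$$

*Proof.* Let $\ell$ be the line through $p$ and $q$. It meets $\mathbb S$ only at these two points. Every other pair in $Z$ therefore spans a different line, which meets $\ell$ at most once. Choose $c\in\ell$ outside the segment $[p,q]$ and different from these finitely many intersection points. Then $c\notin\mathbb S$, the points $p$ and $q$ lie on the same ray from $c$, and no other pair is collinear with $c$. $\square$

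**Summary.** Given finitely many points on the circle, one LN layer merges any chosen pair and nothing else. Its output lies on the circle again, so the step can be repeated.

## 4. Capacity of an LN-Net

In this section, we illustrate the merging step on Xor, prove the general theorem, and derive the bounds for two classes.

### 4.1. LN for Xor Classification

The affine map $(a,b)\mapsto(a+b-1,\,a-b)$ sends the class $\{(0,0),(1,1)\}$ to $(\pm1,0)$, and the class $\{(0,1),(1,0)\}$ to $(0,\pm1)$. The point $c=(2,0)$ lies on the secant through the first pair, and
$$
\pi_c(\pm1,0)=(-1,0),\qquad \pi_c(0,\pm1)=\tfrac1{\sqrt5}(-2,\pm1).
$$
Only the first pair is merged. The first output coordinate is $-1$ on one class and $-2/\sqrt5$ on the other, so one LN layer classifies Xor.

### 4.2. LN for Multi-class Classification

**Theorem 1.** *Let $x_1,\dots,x_m\in\mathbb R^d$ be distinct, with labels $y_i\in\{1,\dots,k\}$, where every label occurs. There are distinct points $v_1,\dots,v_k\in\mathbb S$ and an LN-Net $g:\mathbb R^d\to\mathbb S$ of width 3 and depth $m-k+1$ such that*
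$$
g(x_i)=v_{y_i}\qquad(i=1,\dots,m).
$$
*Consequently, a scalar LN-Net of the same width and depth classifies the samples.*

The network is built as follows.

> **Algorithm 1: Secant Merge**
>
> 1. Take a separating direction $u$ for the samples, and set $g(x)=\pi_0(u^\top x,\,1)$.
> 2. While some $i,j$ satisfy $y_i=y_j$ and $g(x_i)\ne g(x_j)$, apply Lemma 2 to this pair in $Z=\{g(x_1),\dots,g(x_m)\}$, and replace $g$ by $\pi_c\circ g$.

*Proof.* After Step 1, the ratio of the two coordinates of $g(x)$ is $u^\top x$. The samples thus have $m$ distinct images on $\mathbb S$.

Each pass of Step 2 merges two images with the same label and no others. So $|Z|$ drops by exactly one, and samples with different labels keep different images. The loop stops when each class has a single image, which takes $m-k$ passes.

By Lemma 1, $g$ has width 3 and depth $m-k+1$. It is defined on all of $\mathbb R^d$, because $(u^\top x,1)\ne0$ and no center lies on $\mathbb S$. Finally, if $a$ is a separating direction for $\{v_1,\dots,v_k\}$, then $f=a^\top g$ satisfies (1). $\square$

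This completes the proof of Theorems 2 and 3 of Ni et al. (2024). Their Theorem 3 is printed with the word "binary", but its section and proof concern arbitrary labels, which is the version proved here.

**Logits.** If $k$ outputs are preferred, use $v_1^\top g,\dots,v_k^\top g$. At $x_i$, the output with index $y_i$ equals 1. All the others are smaller, because the $v_r$ are distinct unit vectors.

**Wider Networks.** The proof of Lemma 1 holds with any $n\ge3$ in place of 3. Theorem 1 therefore holds for any hidden widths that are at least 3, equal or not. This gives the extension in Appendix D.5 of Ni et al. (2024).

### 4.3. LN for Binary Classification

The explicit bounds for two classes follow by applying Theorem 1 to a finer partition of the samples.

**Corollary 1.** *For $m\ge2$ distinct samples with labels in $\{0,1\}$, some LN-Net $f$ of width 3 and depth $m-2$ satisfies $f(x_i)=y_i$ for all $i$.*

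*Proof.* For $m=2$, an affine function suffices. For $m\ge3$, split the samples into three nonempty groups, each with a constant label. Theorem 1 maps these groups to three distinct points of $\mathbb S$ at depth $m-2$. These points are not collinear, so some affine function takes the required values on them. $\square$

Since $m-k+1\le m-2$ for $k\ge3$, depth at most $m-2$ suffices for every labeling of $m\ge2$ samples.

For the VC dimension, a scalar network predicts 1 where $f>0$ and 0 elsewhere.

**Corollary 2.** *For $L\ge1$, the LN-Nets of width 3 and depth $L$ shatter every set of $2L+1$ points in $\mathbb R^d$. Their VC dimension is therefore at least $2L+1\ge L+2$.*

*Proof.* Constant labelings are realized by a constant last layer. In any other labeling of $m=2L+1$ points, the rarer label occurs $s$ times, with $1\le s\le L$. Put these $s$ samples in one class, and give each remaining sample a class of its own. Then $k=m-s+1$, so Theorem 1 gives a network $g$ of depth $s$. Append $L-s$ copies of $\pi_0$, which is the identity on $\mathbb S$.

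Let $v$ be the common image of the $s$ samples. The function $v^\top g$ equals 1 on them and is smaller on all the other samples. For $\tau<1$ close enough to 1, one of the two networks $\pm(v^\top g-\tau)$ realizes the labeling. $\square$

For $L=0$, the bound $L+2$ is the case $m=2$ of Corollary 1.

**Summary.** One construction gives all of the following bounds at width 3.

| | Ni et al. (2024) | This paper |
|---|---|---|
| Depth, two classes, exact outputs | $m-2$ | $m-2$ |
| Depth, $k\ge3$ classes | $2m$ | $m-k+1$ |
| VC dimension, depth $L\ge1$ | $\ge L+2$ | $\ge 2L+1$ |

## 5. Related Work

The closest work is Ni et al. (2024). The theorem is theirs, as are the reduction in Lemma 1, the initial projection to a line, and the plan of merging samples of equal label in successive rounds. They also use generic choices and the convexity of the circle to prevent collisions. Choosing a projection that avoids finitely many degeneracies is a classical device in geometry. Our contribution is to use Lemma 2 as the merging step.

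This step replaces three separate arguments in their paper:

- For two classes, their Projection Merge Algorithm selects a leftmost pair, and a case analysis shows that folding does not mix the classes (their Proposition 5).
- For more classes, they trace harmful collisions to degenerate parallelograms. Their Parallelization Breaking Algorithm removes these at the cost of an extra LN layer per round (their Propositions 6 and 7).
- For wider networks, they project linearly along a chord. To exclude parallel chords, they first choose a bias outside a union of algebraic hypersurfaces, each of which must be shown to be proper (their Appendix D.5).

In all three, the merging is done by a linear projection along a chord. In the plane, this amounts to placing the center at the secant's point at infinity. That single center may merge other pairs, so the pair must be chosen carefully or the data prepared beforehand. A finite center can move along the secant, and only finitely many positions outside the circle are bad.

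Brody et al. (2023) had earlier described LN as a projection followed by a rescaling. Ni et al. (2025) prove universal approximation with parallel LN blocks, and Ni et al. (2026) study LN placed next to an activation function. Both quote the capacity theorem, and we know of no earlier proof of it other than the original. For ReLU networks, Hernández and Zuazua (2024) likewise compress each class to a point, obtaining memorization at width 2 and linear depth.

## 6. Conclusion

We proved the capacity theorem for LN-Nets from the fact that a line meets a circle at most twice. A single merging step handles any number of classes and any width of at least 3. It also improves the multi-class depth bound and the VC dimension bound.

**Limitation and Future Work.** Like the original theorem, ours assumes exact real arithmetic and LN without a stabilizing constant. As in the original, the scalar multi-class outputs are distinct but not prescribed. We give no bound on the margin and do not claim that the depth or VC bounds are optimal. It would be interesting to know how large a margin a careful choice of centers can preserve.

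## References

Ba, J. L., Kiros, J. R., and Hinton, G. E. Layer normalization. arXiv:1607.06450, 2016.

Brody, S., Alon, U., and Yahav, E. On the expressivity role of LayerNorm in Transformers' attention. In *Findings of ACL*, pp. 14211–14221, 2023.

Hernández, M. and Zuazua, E. Constructive universal approximation and finite sample memorization by narrow deep ReLU networks. arXiv:2409.06555, 2024.

Ni, Y., Guo, Y., Jia, J., and Huang, L. On the nonlinearity of layer normalization. In *ICML*, PMLR 235, pp. 37957–37998, 2024. arXiv:2406.01255.

Ni, Y., Guo, Y., Liu, Y., Sun, W., Luo, J., Wu, W., and Huang, L. Parallel layer normalization for universal approximation. arXiv:2505.13142, 2025.

Ni, Y., Guo, Y., Luo, J., Wu, W., and Huang, L. Activation-adjacent layer normalization: Effects on approximation power. arXiv:2610.21527, 2026.
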